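\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cerr}{\widetilde{\mathrm{err}}}
\newcommand{\pass}[1]{\mathrm{pass}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which objective should reasoning with reinforcement learning use?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with binary rewards ascends a monotone rescaling $h$ of the probability of a correct answer. We determine which rescaling has the best worst-case guarantee when the model cannot fit its corpus. It behaves like $-\log\log(1/t)$ near zero. For autoregressive linear models with unique correct answers, each of its stationary points has at most $1+D$ times the error of any competitor whose logits are within $D$, whatever the answer length. No rescaling achieves a factor below $D-2\log D-1$, and any rescaling with factor $O(D)$ has the same derivative as ours up to constant factors. The identity, arcsine and logarithmic objectives all have factors exponential in $D$. With a modified benchmark, the guarantee extends to arbitrary verifiers.
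\end{abstract}

\section{Introduction}

Many reinforcement learning algorithms are used to post-train language models on questions with checkable answers. \citet{davis} showed that the common ones differ in a single scalar function. Each is stochastic gradient ascent on the corpus average of $h(p)$, where $p$ is the probability of answering a question correctly:
\begin{enumerate}
\item REINFORCE \citep{williams} uses $h(t)=t$.
\item GRPO \citep{shao} approximates $h(t)=\arcsin\sqrt t$.
\item Rejection sampling approximates $h(t)=\log t$.
\end{enumerate}
They found no grounds for preferring another rescaling to the identity, and they likened the choice to that between the hinge and logistic losses. Later work argues for the logarithm \citep{tajwar}, interpolates with powers \citep{zheng}, or optimizes the speed at which a single question is learned \citep{heckel}.

The choice matters when the model cannot answer everything, either because its capacity is limited or because some reference answers are wrong. Questions then compete for the parameters, and $h$ decides which ones win. In classification, \citet{bendavid} ranked convex losses by their worst-case error relative to the best large-margin classifier, and found the hinge loss essentially optimal. We rank rescalings in the same way. Since the objectives need not be concave, we judge them by their stationary points.

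The best rescaling is none of the three above. It is given by
\begin{equation}\label{eq:hstar}
h_\star'(t)=\frac{1-t}{t\log(1/t)}=\int_0^1t^{-\beta}\,d\beta .
\end{equation}
Near $t=0$, the exponents $\beta=0$, $1/2$ and $1$ correspond to REINFORCE, GRPO and rejection sampling. Each of those objectives can amplify the best achievable error by a factor exponential in the range $D$ over which fine-tuning moves the logits. The average \eqref{eq:hstar} amplifies it by at most $1+D$ when answers are unique. We show that this is optimal among all rescalings up to an additive $2\log D+2$. Unless $\mathrm P=\mathrm{NP}$, it is also optimal up to a factor $O(\log D)$ among all efficient ways of choosing the parameters.

The closest guarantees for this model assume that every question has one correct answer and that some parameter fits all of them \citep{mousavi,he}. General policy gradient theory allows misspecification, but pays a distribution mismatch coefficient that can be exponential in the answer length \citep{agarwal}. Our main inequality needs neither assumption and contains no such coefficient.

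After fixing notation, we state the two main results in Section~\ref{sec:main} and prove them in Sections~\ref{sec:pull} and~\ref{sec:other}. Section~\ref{sec:samples} gives explicit advantages and finite-time guarantees, and Section~\ref{sec:hard} gives the computational lower bounds.

\section{Background: Rescaled objectives and conditioning on success}

The corpus $Q$ is a finitely supported distribution of questions. The answers to a question $x$ are strings of a fixed length, at most $H$, over a finite vocabulary $\mathcal V$. The correct ones form a nonempty proper subset $C(x)$. A \emph{prefix} $\xi$ is a question followed by a partial answer. The model draws the next token from $\pi_\xi(a)\propto\exp z_\theta(\xi,a)$, where the logits $z_\theta$ are differentiable in $\theta$. We call the model \emph{linear} if they are affine in $\theta$, as when the last layer of a base model is fine-tuned.

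Let $p=p_\theta(x)$ be the probability of a correct answer, and let $\ell=\log(1/p)$. A \emph{rescaling} is a $C^1$ function $h$ on $(0,1)$ with $h'>0$. We write
$$
J_h(\theta)=\EE_{x\sim Q}[h(p)],\qquad \err(\theta)=\EE_{x\sim Q}[1-p],\qquad \pass k(\theta)=\EE_{x\sim Q}[1-(1-p)^k].
$$
The parameters range over a convex set $\Theta$. A point $\theta\in\Theta$ is \emph{stationary} if $\ip{\nabla J_h(\theta)}{\tilde\theta-\theta}\le0$ for all $\tilde\theta\in\Theta$.

The failure probability is $1-p=\phi(\ell)$, where $\phi(\ell)=1-e^{-\ell}$. We will use that $\phi(\ell)/\ell$ is decreasing and that
\begin{equation}\label{eq:phi}
\frac1{1+\ell}\le\frac{\phi(\ell)}\ell\le1,\qquad \min\{\ell,c\}\le(1+c)\phi(\ell)\quad(c\ge0),\qquad \phi(\ell)\le\sqrt{\ell/2}.
\end{equation}
The second bound follows from the first, and the third is Cauchy--Schwarz applied to $\int_0^\ell e^{-s}ds$.

Algorithm 1 of \citet{davis} draws a question and $M$ answers, and steps along $\frac1M\sum_iZ_i\nabla\log\pi_\theta(y_i\mid x)$. The weight $Z_i$ is $b_s$ if $y_i$ is correct and $a_s$ otherwise, where $s$ counts the other correct answers. They show that the expected step is $\nabla J_{h_M}$, where
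\begin{equation}\label{eq:bernstein}
h_M'(t)=\sum_{s=0}^{M-1}(b_s-a_s)\binom{M-1}st^s(1-t)^{M-1-s}.
\end{equation}

We also need the model conditioned on success. Let $V(\xi)$ be the probability of finishing correctly from $\xi$. The conditioned model is again autoregressive, with next-token distributions $q_\xi(a)=\pi_\xi(a)V(\xi a)/V(\xi)$. Write $\EE_C\sum_\xi$ for the expected sum over the prefixes of an answer drawn from it. For a direction $v$, put $u_\xi(a)=\ip v{\nabla z_\theta(\xi,a)}$. Then
\begin{equation}\label{eq:chain}
\ell=\EE_C\sum_\xi\KL(q_\xi\|\pi_\xi),\qquad G:=\ip{\nabla\log p}v=\EE_C\sum_\xi\ip{q_\xi-\pi_\xi}{u_\xi}.
\end{equation}
The first identity is the chain rule for relative entropy. The second expands $\nabla\log p=\EE_C[\nabla\log\pi_\theta(y\mid x)]$ token by token.

\section{The log-log objective}\label{sec:main}

Fix $\theta$ and a direction $v$. The \emph{competitor} is the model with next-token distributions $\tilde\pi_\xi(a)\propto\pi_\xi(a)e^{u_\xi(a)}$. For a linear model this is exactly the model at $\tilde\theta=\theta+v$. For a general network it is the model whose logits are linearized at $\theta$. We say that the competitor is \emph{within $D$} if $\max_au_\xi(a)-\min_au_\xi(a)\le D$ at every prefix. Throughout, $D\ge1$.

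With several correct answers, even approximating the competitor's true error is NP-hard (Section~\ref{sec:hard}). We therefore use a benchmark that equals the true error when answers are unique. At a prefix with $V(\xi)>0$, draw $a\sim q_\xi$ and an independent uniform $U\in(0,1)$, and let $A=\{b:V(\xi b)>U\,V(\xi a)\}$. This is the set of tokens whose value exceeds a random threshold. Define
\begin{equation}\label{eq:lambda}
\lambda_\xi=\min\left\{\KL(q_\xi\|\tilde\pi_\xi),\ \ \EE_A\log\left(1+\frac{\tilde\pi_\xi(A^c)}{\min_{b\in A}\tilde\pi_\xi(b)}\right)\right\}.
\end{equation}
The competitor pays little if it either imitates the model's successes or ranks valuable tokens above the rest. Its \emph{comparison loss} on a question is $\tilde\ell=\EE_C\sum_\xi\lambda_\xi$, and its \emph{comparison error} is $\cerr=\EE_{x\sim Q}[\phi(\tilde\ell)]$. Three cases show what this measures.
\begin{enumerate}
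\item If the correct answer is unique, both terms in \eqref{eq:lambda} are the competitor's log loss on the correct token. So $\cerr$ is its true error.
\item For any verifier, $\tilde\ell\le\KL\big(\pi_\theta(\cdot\mid x,C(x))\,\|\,\tilde\pi(\cdot\mid x)\big)$.
\item Suppose the logits depend only on the question and the position, and each position has a set of \emph{sound} tokens. Let correctness be any increasing Boolean function of which steps are sound, so that retries and voting are allowed. Then $A$ is the sound set or all of $\mathcal V$. If the competitor's logits favor every sound token over every unsound one by $\gamma$, then $\tilde\ell\le H|\mathcal V|e^{-\gamma}$ at every $\theta$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $S=\min\{H,\max_x\log_2|C(x)|\}$ and $\rho=1+D+D\sqrt S$. For every model, every verifier, every $\theta$ and every competitor within $D$, each question satisfies
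\begin{equation}\label{eq:main}
1-p\le\ip{\nabla_\theta h_\star(p)}v+\rho\,\phi(\tilde\ell).
\end{equation}
In particular, if $\theta$ is stationary for $J_{h_\star}$ and $\theta+v\in\Theta$, then $\err(\theta)\le\rho\,\cerr$.
\end{theorem}

For unique answers $S=0$, and the factor $1+D$ does not depend on the answer length, the vocabulary, the dimension or the base model. In general it is $O(D\sqrt H)$. A square root also appears in a different problem, that of fitting a misspecified model to demonstrations in Hellinger distance. There likelihood fitting gives a factor linear in $H$ \citep{rohatgi}, and the best efficient proper learner gives order $\sqrt H$ \citep{jiang}.

To compare rescalings, define
$$
\rho_h(D)=\sup\frac{\err(\theta)}{\err(\tilde\theta)}.
$$
The supremum runs over linear models, convex sets $\Theta$, corpora with unique answers of any length, stationary points $\theta$ of $J_h$, and competitors $\tilde\theta\in\Theta$ within $D$.

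The trivial bound is $\rho_h(D)\le e^D$, and it holds without any training. Indeed, the odds $o$ of a wrong token differ between the two models by a factor of at most $e^D$, and $\log(1+e^Do)\le e^D\log(1+o)$. So $\ell$ and $\tilde\ell$ are within a factor $e^D$ of each other. By concavity, so are $\phi(\ell)$ and $\phi(\tilde\ell)$.

\begin{theorem}\label{thm:optimal}
Let $h$ be any rescaling.
\begin{enumerate}
\item[(a)] We have $\rho_h(D)\ge D-2\log D-1$, while $\rho_{h_\star}(D)\le D+1$.
\item[(b)] If $h'/h_\star'$ is bounded above and below by positive constants, then
\begin{equation}\label{eq:formula}
\limsup_{D\to\infty}\frac{\rho_h(D)}D=\frac{\sup_{0<t<1}\ t\log(1/t)\,h'(t)}{\liminf_{t\to0}\ t\log(1/t)\,h'(t)}.
\end{equation}
Otherwise the left side is infinite.
\item[(c)] The logarithm and $\arcsin\sqrt t$ have $\rho_h(D)=e^D$, and the identity has $\rho_h(D)\ge e^{D/2}/4$. Each of the three can have a strict local maximizer with \emph{accuracy} $O(e^{-D/4})$ while a competitor within $D$ has \emph{error} $O(e^{-D/4})$.
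\end{enumerate}
\end{theorem}

Thus $h_\star$ has a better guarantee for accuracy than the objective that \emph{is} accuracy. Changing an objective to improve its local optima is known as non-oblivious local search \citep{filmus}.

\section{How hard can one question pull?}\label{sec:pull}

Theorem~\ref{thm:upper} rests on two bounds for the derivative $G$ in \eqref{eq:chain}:
\begin{align}
G&\ge\ell-\tilde\ell,\label{eq:toward}\\
|G|&\le D\big(\ell+\sqrt{S\ell}\big).\label{eq:away}
\end{align}
A question that the competitor handles well pulls toward it with strength at least about $\ell$. When $S=0$, no question pulls away with strength more than $D\ell$. The weight $\phi(\ell)/\ell$ that $h_\star$ puts on $\nabla\log p$ turns the first pull into the failure probability and caps the second at $D$.

The first bound is an autoregressive relative of the reliability inequality $\sum_ip_i\log(1/p_i)\,\partial p/\partial p_i\ge p\log(1/p)$ for monotone systems of independent components \citep{birnbaum}. Dividing by $\ell$ resembles the inverse-margin weights of \citet{chen} and the gradient-normalized steps of \citet{mousavi}.

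\paragraph{Proof of \eqref{eq:toward}.}
Fix a prefix and drop the subscript $\xi$. By \eqref{eq:chain}, it is enough to show that $\ip{q-\pi}u\ge\KL(q\|\pi)-\lambda$. Adding a constant to $u$ changes nothing, so take $u=\log(\tilde\pi/\pi)$. The identity
$$
\ip{q-\pi}u=\KL(q\|\pi)-\KL(q\|\tilde\pi)+\KL(\pi\|\tilde\pi)
$$
handles the first term of \eqref{eq:lambda}.

For the second term, let $\pi_A=\pi(\cdot\mid A)$ and $A_c=\{b:V(\xi b)>c\}$. The threshold $U\,V(\xi a)$ has density $\pi(A_c)/V(\xi)$ at $c>0$. Therefore
$$
\EE_A[\pi_A(b)]=\int_0^{V(\xi b)}\frac{\pi(b)}{V(\xi)}\,dc=q(b),
$$
and convexity of relative entropy gives $\KL(q\|\pi)\le\EE_A\log(1/\pi(A))$. It remains to prove, for each nonempty $A$, that
\begin{equation}\label{eq:oneset}
\ip{\pi_A-\pi}u\ge\log\frac1{\pi(A)}-\log\left(1+\frac{\tilde\pi(A^c)}{\min_A\tilde\pi}\right).
\end{equation}
Both sides vanish if $A=\mathcal V$. Otherwise put $m=\log\frac{\pi(A)}{\pi(A^c)}$ and $\tilde m=\log\frac{\min_A\tilde\pi}{\tilde\pi(A^c)}$. On $A$ we have $u\ge\log\frac{\min_A\tilde\pi}{\pi(A)}$, and Jensen's inequality gives $\ip{\pi_{A^c}}u\le\log\frac{\tilde\pi(A^c)}{\pi(A^c)}$. Hence
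$$
\ip{\pi_A-\pi}u=\pi(A^c)\,\ip{\pi_A-\pi_{A^c}}u\ge\pi(A^c)(\tilde m-m).
$$
The convex function $\psi(m)=\log(1+e^{-m})$ has slope $-\pi(A^c)$ at $m$. So the right side is at least $\psi(m)-\psi(\tilde m)$, which is \eqref{eq:oneset}.

\paragraph{Proof of \eqref{eq:away}.}
Fix a prefix with $q\ne\pi$. Let $\kappa=\KL(q\|\pi)$ and $B=\{a:q(a)>\pi(a)\}$, and let $\Delta=q(B)-\pi(B)$ be the total variation distance. Then $|\ip{q-\pi}u|\le D\Delta$. Put $d(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta\ge0$. By data processing,
$$
\kappa\ge d\big(q(B),q(B)-\Delta\big)+d\big(q(B^c),q(B^c)+\Delta\big).
$$
Since $-\log(1-s)-s\ge s^2/2$ on $[0,1)$, the first term gives $\Delta\le\sqrt{2q(B)\kappa}$.

For the second term, let $\alpha=q(B^c)$. If $\alpha=0$, it gives $\Delta\le\kappa$. Otherwise write $\Delta=\alpha(s+s^2/2)$ with $s\ge0$. Since $\log(1+s+s^2/2)\le s$, the term is at least $\alpha s^2/2$. In both cases $\Delta\le\kappa+\sqrt{2\alpha\kappa}$. Together,
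$$
\Delta\le\kappa+\sqrt{\sigma\kappa},\qquad\text{where }\sigma=2\min\{q(B),q(B^c)\}.
$$
Now $\sigma\le1$, and by concavity of the binary entropy $\sigma$ is at most the entropy of $q$ in bits. Set $\sigma=0$ at prefixes with $q=\pi$. The conditioned answer has entropy at most $\log_2|C(x)|$, so the chain rule gives $\EE_C\sum_\xi\sigma_\xi\le S$. Summing over prefixes and using \eqref{eq:chain} and Cauchy--Schwarz proves \eqref{eq:away}.

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Since $\ip{\nabla h_\star(p)}v=G\phi(\ell)/\ell$, the two bounds and \eqref{eq:phi} give
$$
1-p-\ip{\nabla h_\star(p)}v\le\min\left\{\frac{\phi(\ell)}\ell\,\tilde\ell,\ \ (1+D)\phi(\ell)+D\sqrt{S/2}\right\}.
$$
If $\tilde\ell\le\ell$, the first entry is at most $\phi(\tilde\ell)$. If $\tilde\ell\le3/2$, it is at most $\tilde\ell\le2\phi(\tilde\ell)$, and $\rho\ge2$. In the remaining case, $\phi(\tilde\ell)$ exceeds both $\phi(\ell)$ and $\phi(3/2)>1/\sqrt2$, so the second entry is at most $\rho\,\phi(\tilde\ell)$. This proves \eqref{eq:main}. Averaging over $x$ gives the claim about stationary points. \qed

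\section{Can another rescaling do as well?}\label{sec:other}

We now prove Theorem~\ref{thm:optimal}. With $t=e^{-\ell}$, define
$$
w(\ell)=t\,h'(t),\qquad f(\ell)=\ell\,w(\ell),\qquad r(\ell)=\frac{h'(t)}{h_\star'(t)}=\frac{f(\ell)}{\phi(\ell)}.
$$
Then $\ip{\nabla h(p)}v=w(\ell)G$. The right side of \eqref{eq:formula} is $f_+/f_-$, where $f_+=\sup f$ and $f_-=\liminf_{\ell\to\infty}f(\ell)$.

\paragraph{A corpus of two questions.}
Take two tokens, $\Theta=[0,1]$, $\theta=0$ and $\tilde\theta=1$. Fix $\ell_1,\ell_2>0$ and $g\in(0,D]$.
\begin{enumerate}
\item The first question has a one-token answer. At $\theta=0$ it is correct with probability $e^{-\ell_1}$, and its log odds have slope $g$ in $\theta$.
\item The second question has an $n$-token answer. At $\theta=0$ each token is correct with probability $e^{-\ell_2/n}$, and its log odds have slope $-D$.
\end{enumerate}
Weight the questions in the ratio $1:\mu$. Then $J_h'(0)=0$ when
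\begin{equation}\label{eq:mu}
\mu=\frac{w(\ell_1)\,g\,\phi(\ell_1)}{w(\ell_2)\,Dn\,\phi(\ell_2/n)},
\end{equation}
and any larger $\mu$ makes $0$ a strict local maximizer on $\Theta$.

On the first question the model fails with probability $\phi(\ell_1)$. The competitor fails with probability at most its odds of failure, which are $\phi(\ell_1)e^{\ell_1-g}$. On the second question the competitor fails with probability at most $\min\{1,e^D\phi(\ell_2)\}$, by the trivial bound. Letting $n\to\infty$ in \eqref{eq:mu}, we obtain
\begin{equation}\label{eq:two}
\frac1{\rho_h(D)}\le e^{\ell_1-g}+\frac{g\,w(\ell_1)}{D\,f(\ell_2)}\min\{1,e^D\phi(\ell_2)\}.
\end{equation}

\paragraph{Proof of (a).}
Take $g=D$ and $\ell_1=\ell_2=D-2\log D\in(0,D]$. The weights cancel, and \eqref{eq:two} gives $1/\rho_h(D)\le D^{-2}+1/\ell_1$. So $\rho_h(D)\ge\ell_1-\ell_1^2/D^2\ge\ell_1-1$. The bound for $h_\star$ is Theorem~\ref{thm:upper} with $S=0$.

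\paragraph{Proof of the lower bounds in (b).}
Suppose first that $r$ is unbounded. The last term of \eqref{eq:two} is at most $w(\ell_1)e^D/r(\ell_2)$, which the choice of $\ell_2$ makes arbitrarily small. Taking $g=D$ and then $\ell_1\to0$ gives $\rho_h(D)=e^D$. The same conclusion holds if $\liminf_{\ell\to0}r(\ell)=0$: fix $\ell_2$, and let $\ell_1\to0$ along a sequence with $w(\ell_1)\to0$.

Now suppose $r$ is bounded. Let $\ell_1\to\infty$ along a sequence with $f(\ell_1)\to f_-$, and take $D=2\ell_1$ and $g=\ell_1+2\log D$. Then
$$
\frac D{\rho_h(D)}\le\frac1D+\frac g{\ell_1}\cdot\frac{f(\ell_1)}{f(\ell_2)}\longrightarrow\frac{f_-}{f(\ell_2)}.
$$
Since $\ell_2$ is arbitrary, $\limsup\rho_h(D)/D\ge f_+/f_-$, which is infinite if $f_-=0$. As $r$ is continuous and positive, it can approach zero only as $\ell\to0$ or $\ell\to\infty$. So every case is covered.

\paragraph{Proof of the upper bound in (b).}
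Assume $0<c_1\le r\le c_2$, so that $w\le c_2$ and $c_1\le f_-\le f_+\le c_2$. We need one more bound on $G$. For a linear model and a unique answer, the odds of failure are
$$
o=\prod_\xi\Big(1+\sum_{b\ne a_\xi}e^{z_\theta(\xi,b)-z_\theta(\xi,a_\xi)}\Big)-1,
$$
where $\xi$ runs over the prefixes of the answer and $a_\xi$ is the correct next token. This is a sum of exponentials of affine functions, so $\log o$ is convex. Its derivative along $v$ is $-G/\phi(\ell)$. Writing $\tilde o$ for the competitor's odds, we get
\begin{equation}\label{eq:odds}
G\ge\phi(\ell)\log(o/\tilde o).
\end{equation}

Fix $\delta\in(0,1)$ and put $\nu=1/((1-\delta)^2f_-)$. Choose $L\ge1/\delta$ with $f\ge(1-\delta)f_-$ on $[L,\infty)$. Since $w\ge c_1/(1+L)$ on $(0,L]$, we can choose $K\ge2$ with $\nu w\log K\ge1$ there. None of these constants depends on $D$. We claim that every question satisfies
\begin{equation}\label{eq:certificate}
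\phi(\ell)-\nu w(\ell)G\le(K+\nu c_2+\nu f_+D)\,\phi(\tilde\ell).
\end{equation}

First suppose $\phi(\tilde\ell)\le\phi(\ell)/K$. Then $\tilde\ell\le1$ and $o/\tilde o\ge K$. If $\ell\ge L$, then \eqref{eq:toward} gives $\nu wG\ge\nu f(\ell)(1-1/\ell)\ge1$. If $\ell<L$, then \eqref{eq:odds} gives $\nu wG\ge\phi(\ell)$. Either way the left side of \eqref{eq:certificate} is nonpositive.

Next suppose $\phi(\ell)<K\phi(\tilde\ell)$. By \eqref{eq:toward}, \eqref{eq:away} and \eqref{eq:phi},
$$
-wG\le\min\{c_2\tilde\ell,\ Df_+\}\le(c_2+Df_+)\,\phi(\tilde\ell),
$$
which again gives \eqref{eq:certificate}. Averaging at a stationary point yields $\rho_h(D)\le K+\nu c_2+\nu f_+D$. Letting $D\to\infty$ and then $\delta\to0$ proves \eqref{eq:formula}.

\paragraph{Proof of (c).}
The ratio $r$ is unbounded as $\ell\to\infty$ for the logarithm, and as $\ell\to0$ for the arcsine. So both have $\rho_h(D)=e^D$. For the identity, take $g=D$, $\ell_1=D/2$ and $\ell_2=1$ in \eqref{eq:two} to get $1/\rho_h(D)\le(1+e)e^{-D/2}$.

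For the last assertion, keep $g=D$ and $\ell_1=D/2$. Take $\ell_2=n=1$ for the identity and the arcsine, and $\ell_2=n=\lceil e^{D/4}\rceil$ for the logarithm. Let $\mu$ be twice the value in \eqref{eq:mu}. In each case $\mu=O(e^{-D/4})$. The model's accuracy and the competitor's error are both at most $e^{-D/2}+\mu$. \qed

\medskip
These failures have different causes. The identity and the arcsine neglect a hard question that the competitor solves. The logarithm gives too much weight to a rare question with a very long answer. Its objective is concave here, so its bad stationary point is the global maximizer.

\paragraph{Many correct answers.}
No rescaling avoids the term $D\sqrt S$ in Theorem~\ref{thm:upper} by more than a logarithmic factor. Let $H\ge3$ be odd, and suppose $g:=\log(D\sqrt H)\le D$. Keep the first question with $\ell_1=\log2$. Let the second have $H$ independent tokens, each right with log odds $-D\theta$, and accept if a majority are right. Then $S=H-1$.

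At $\theta=0$ both questions have $p=1/2$, so every $h$ weights them equally. The derivatives of $p$ are $g/4$ and
$$
-\frac{DH}4\binom{H-1}{(H-1)/2}2^{1-H}\le-\frac D4\sqrt{H/2}.
$$
With $\mu=\sqrt2\,g/(D\sqrt H)$, the point $0$ is therefore stationary for all $h$ at once. Its error is $1/2$, while $\cerr\le e^{-g}+\mu$. The ratio is $\Omega\big(D\sqrt H/\log(D\sqrt H)\big)$.

\section{Finitely many samples}\label{sec:samples}

To target $h_\star$ with Algorithm 1, take
\begin{equation}\label{eq:weights}
a_s=0,\qquad b_s=\int_0^1\prod_{j=s+1}^{M-1}\Big(1+\frac\beta j\Big)\,d\beta .
\end{equation}
For fixed $\beta$, the product is the weight that \citet{zheng} derived for $h'(t)=t^{-\beta}$. We claim that the averaged weights satisfy
\begin{equation}\label{eq:sandwich}
1-(1-t)^M\le\frac{h_M'(t)}{h_\star'(t)}\le1 .
\end{equation}
To see this, fix $\beta$ and let $N=M-1$. The polynomial \eqref{eq:bernstein} becomes $P_N=\sum_{i=0}^N\binom{N+\beta}i(1-t)^it^{N-i}$. Pascal's rule gives $P_N=P_{N-1}+c_N(1-t)^N$, where $c_N=\binom{N-1+\beta}N$. So $P_N$ is a partial sum of $t^{-\beta}=\sum_{n\ge0}c_n(1-t)^n$. The $c_n$ are nonnegative and nonincreasing, so the omitted tail lies between $0$ and $(1-t)^Mt^{-\beta}$. Integrating over $\beta$ proves \eqref{eq:sandwich}.

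Multiplying \eqref{eq:main} by the ratio in \eqref{eq:sandwich} and averaging gives, for every model and verifier,
\begin{equation}\label{eq:gap}
\pass{M+1}(\theta)-\pass1(\theta)\le\ip{\nabla J_{h_M}(\theta)}v+\rho\,\cerr .
\end{equation}
At a stationary point, one attempt is therefore almost as good as $M+1$, with a factor that does not depend on $M$.

The usual weights do not have this property. Suppose $M\ge2$ and $D\ge\log(DM^2)$. In the two-question corpus with $\ell_1\le\log M$, the first question's gap between $M+1$ attempts and one is at least $(1-1/e)\phi(\ell_1)$. So the right side of \eqref{eq:two} also controls the factor needed in \eqref{eq:gap}, up to a constant. REINFORCE has $h_M'=1$. GRPO with a vanishing stabilizing constant has $b_s-a_s=\sqrt{\frac{M-s-1}{s+1}}+\sqrt{\frac s{M-s}}\in[1,2\sqrt M]$. Rejection sampling has $w=1-(1-p)^M$. Substituting gives the following lower bounds.
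\begin{center}
\begin{tabular}{lcccl}
 & $\ell_1$ & $\ell_2$ & $g$ & factor needed\\ \hline
REINFORCE & $\log M$ & $1$ & $\log(DM^2)$ & $\Omega(DM/g)$\\
GRPO & $\log M$ & $1$ & $\log(DM^2)$ & $\Omega(D\sqrt M/g)$\\
Rejection sampling & $\log2$ & $\log M$ & $\log(4D\log M)$ & $\Omega(D\log(M)/g)$
\end{tabular}
\end{center}
The last row is nearly tight. Since $(1+\ell)e^{-\ell}$ is decreasing, \eqref{eq:phi} implies
\begin{equation}\label{eq:dominate}
\min\{1,Mp\}\le\frac{1+\log M}{1+\ell}\le(1+\log M)\frac{\phi(\ell)}\ell .
\end{equation}
Rejection sampling thus satisfies \eqref{eq:sandwich} with upper bound $1+\log M$, and hence \eqref{eq:gap} with factor $(1+\log M)\rho$.

\paragraph{Finite time.}
Now let the model be linear, and let $\Theta$ be compact with Euclidean diameter at most $D$. Assume that $\Theta$ contains the base model $\theta=0$, and that $\|\nabla z(\xi,a)-\nabla z(\xi,b)\|\le1$ for all $\xi,a,b$. Then any two points of $\Theta$ are within $D$, and $\|\nabla\log\pi_\theta(y\mid x)\|\le H$.

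Fix $\tilde\theta\in\Theta$, and let $\varepsilon$ be the supremum of its comparison error over $\theta\in\Theta$. For unique answers, $\varepsilon=\err(\tilde\theta)$. If case 3 of Section~\ref{sec:main} covers all but a fraction $\varepsilon_0$ of the corpus, then $\varepsilon\le\varepsilon_0+H|\mathcal V|e^{-\gamma}$, whatever the verifier does on the rest.

Put $\Lambda=\log(3DH)$ and $\tau_0=1-1/(3DH)$. We consider three updates for a sampled question.
\begin{enumerate}
\item[A.] Use Algorithm 1 with the weights \eqref{eq:weights}.
\item[B.] Use update A with $M=2k$. In addition, draw $\tau\in[0,\tau_0]$ with density $1/(\Lambda(1-\tau))$, and sample $k$ answers from the model at $\tau\theta$. If exactly one is correct, add $\Lambda$ times the gradient of its log probability, evaluated at $\tau\theta$.
\item[C.] For unique answers only, sample $k$ answers from the base model. If the correct answer $y$ appears, use $\nabla_\theta h_\star(\pi_\theta(y\mid x))$. Otherwise use zero.
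\end{enumerate}
Sampling gradients along a ray is borrowed from submodular maximization \citep{zhang}. Exploring with the base model follows \citet{mousavi}.

\begin{theorem}\label{thm:sgd}
Run $T$ steps of projected stochastic ascent with step size $D/(R\sqrt T)$, where $R$ equals $H$, $(1+\Lambda)H$ and $1$ for updates A, B and C. A uniformly random iterate $\hat\theta$ satisfies, respectively,
\begin{align*}
\EE\,\pass1(\hat\theta)&\ge\EE\,\pass{M+1}(\hat\theta)-\rho\varepsilon-DH/\sqrt T,\\
\EE\,\pass1(\hat\theta)&\ge\pass k(0)-\big(1+\Lambda(1+\log k)\big)\rho\varepsilon-(1+\Lambda)DH/\sqrt T,\\
\EE\,\pass1(\hat\theta)&\ge\pass k(0)-(1+D)\,\err(\tilde\theta)-D/\sqrt T.
\end{align*}
\end{theorem}

To prove this, note first that each update $g_j$ has norm at most $R$. For A and B this follows from $b_s\le M/(s+1)$. For C it follows from \eqref{eq:away} applied to unit directions. The regret bound for projected gradient steps \citep{zinkevich} then gives $\frac1T\sum_j\ip{g_j}{\tilde\theta-\theta_j}\le DR/\sqrt T$. It remains to bound the expected inner product from below at a fixed $\theta$.

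For A, this is \eqref{eq:gap}. For C, multiply \eqref{eq:main} by the probability $\alpha(x)$ that the answer is found, and use $\alpha(1-p)\ge\alpha-p$.

For B, let $F=\pass k$. Exactly one of the $k$ answers is correct with probability $kp(1-p)^{k-1}$, so the added term has mean $\bar g=\int_0^{\tau_0}\nabla F(\tau\theta)\frac{d\tau}{1-\tau}$. That probability is at most $\min\{1,kp\}$. Hence \eqref{eq:dominate} and \eqref{eq:main} give $\ip{\nabla F(\tau\theta)}{\tilde\theta-\tau\theta}\ge-(1+\log k)\rho\varepsilon$. Writing $\tilde\theta-\theta=(\tilde\theta-\tau\theta)-(1-\tau)\theta$ and integrating,
$$
\ip{\bar g}{\tilde\theta-\theta}\ge F(0)-F(\tau_0\theta)-\Lambda(1+\log k)\rho\varepsilon .
$$
Moving from $\theta$ to $\tau_0\theta$ changes the probability of each answer by a factor of at most $e^{1/3}$. So the odds of success $\omega=p/(1-p)$ at most double, and the failure probability at $\tau_0\theta$ is at least $1/(1+2\omega)\ge(1-p)^2$. Thus $F(\tau_0\theta)\le\pass{2k}(\theta)$. Adding \eqref{eq:gap} with $M=2k$ completes the proof. \qed

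\section{Can another algorithm do better?}\label{sec:hard}

So far we have compared $h_\star$ only with other rescalings. Two short reductions limit every efficient method that outputs a parameter, even one that is told the correct answers.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following holds for every sufficiently large integer $D$. The input is a linear model with one-token answers, a corpus, and a polytope $\Theta$ whose points are all within $D$ of each other. With unique answers, approximating $\min_\Theta\err$ within a factor $cD/\log D$ is NP-hard. With three correct answers per question, approximating it within a factor $ce^{D/4}$ is NP-hard.
\end{theorem}

For the first claim we use a theorem of \citet{dinur}. Fix $k\ge3$ and $\delta>0$, and consider $k$-uniform hypergraphs with vertex weights summing to one. It is NP-hard to distinguish those with a vertex cover of weight at most $\frac1{k-1}+\delta$ from those whose covers all weigh at least $1-\delta$.

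Take $k=\lfloor D/\log D\rfloor$ and $\delta=1/k$. Let $\Theta$ be the set of fractional covers, defined by $\theta_i\in[0,1]$ and $\sum_{i\in E}\theta_i\ge1$ for each edge $E$. Each vertex $i$ becomes a question with the same weight, answered correctly with log odds $D(1/k-\theta_i)$. In the first case, the indicator of the small cover has error at most $\frac1{k-1}+\frac1k+e^{-D/k}\le4/k$. In the second case, $\{i:\theta_i\ge1/k\}$ is a cover for every $\theta\in\Theta$, so the error is at least $(1-1/k)/2\ge1/3$.

For the second claim, \citet{hastad} showed that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $1/9$ of the clauses. Let $\Theta=[-1,1]^n$. Each clause becomes a question with one wrong token, of logit $0$, and one correct token for each literal, of logit $\pm D\theta_i/4$ according to the literal's sign. A satisfying assignment has error at most $e^{-D/4}$. In the other case, the signs of any $\theta$ violate at least $1/9$ of the clauses. On those clauses the wrong token has probability at least $1/4$, so the error is at least $1/36$. \qed

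\section{What does this tell us?}

If the model can fit its corpus and we find a global maximizer, the rescaling is irrelevant, as Davis and Recht observed. Without these two assumptions, the worst case singles out one order of growth. A factor linear in $D$ is available exactly when $h'(t)$ is comparable to $(1-t)/(t\log(1/t))$. In this sense the log-log objective plays the role for reinforcement learning that the hinge loss plays among convex classification losses.

They also asked whether the logarithm can be justified. The exact logarithm has no better guarantee than an untrained model when answers can be arbitrarily long. Its $M$-sample approximation loses at most a factor $1+\log M$ in \eqref{eq:gap}, because it stops responding to questions that it almost never solves. At practical group sizes, our bounds therefore separate the weights \eqref{eq:weights} much more from REINFORCE and GRPO than from rejection sampling.

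These are worst-case results, and another rescaling may do better on a particular corpus. They are informative only when the benchmark error is below $1/\rho$, and for nonlinear networks the competitor comes from the linearized model. We have not tested the new weights experimentally. Two logarithmic gaps also remain: one between $1+D$ and the hardness factor $D/\log D$, and one in the dependence on $S$.

\end{document}
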